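\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\epi}{\operatorname{epi}}
\newcommand{\dist}{\operatorname{dist}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{Polylogarithmic Size Relaxations of Convex Polynomial Constraints
in Fixed Dimension, Exact under Positive Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fix the number of variables. Let $f$ be a convex polynomial of degree $d$
with $t$ terms, whose coefficients have absolute values summing to at most
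one. We prove that the epigraph of $f$ over the unit cube is approximated
within $\epsilon$ by a projection of a polyhedron with
$(\log(d/\epsilon))^{O(1)}$ facets. No curvature or sum of squares
hypothesis is needed. With $t(\log(d/\epsilon))^{O(1)}$ linear matrix
inequalities of order two, the relaxation is moreover exact wherever the
Hessian of $f$ is at least $\epsilon I$. Consequently, a subset of the cube
cut out by concave polynomials with positive curvature has an exact second
order cone representation whose size is polynomial in the total number of
terms and in the logarithms of the degree and of the inverse curvature bound.
\end{abstract}

\section{Introduction}

Many applications of convex optimization rest on writing a convex set as a
projection of the solution set of linear matrix inequalities (LMIs). Such a
description is called a semidefinite (SDP) representation, or a lift. Its
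usefulness depends on its size.

We say that a set has an \emph{SOC representation of size $r$} if it is a
projection of a set described by linear equations and at most $r$ LMIs of
order at most two. If all the LMIs have order one, we speak of an \emph{LP
representation}. An LMI of order two is a three dimensional second order cone
(SOC) constraint.

Consider a convex set
\[
S=\{x\in\R^n:\ g_1(x)\ge0,\dots,g_m(x)\ge0\}
\]
defined by concave polynomials. Helton and Nie \cite{HN0} gave an explicit
SDP representation of $S$ when the $g_i$ are sos-concave, that is, when each
$-\nabla^2g_i$ is a sum of squares matrix. They exploit sparsity by keeping,
in the moment matrices of \cite{Las}, only the lattice points in half of the
Newton polytope. But a polynomial containing $1,x_1^d,\dots,x_n^d$ has on the
order of $d^n$ such points, however few terms it has. Without sos-concavity,
a compact $S$ with nondegenerate, positively curved boundary is still SDP
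representable \cite{HN1,HN2}. In that case, as \cite{HN0} points out, the
size is hard to predict. Both observations lead to the following problem.

\medskip\noindent
\textbf{Question:} \emph{Does a convex polynomial constraint have a lift whose
size is polynomial in the number of digits needed to write down the
polynomial and a bound for its curvature?}
\medskip

Much has been learned since then. Scheiderer showed that some convex
semialgebraic sets have no SDP representation \cite{Sch1}. He also showed
that compact convex semialgebraic sets with Nash-smooth, strictly positively
curved boundary have SOC representations \cite{Sch2}, with no bound on the
size. For convex hulls of monomial curves of degree $d$, Averkov and
Scheiderer \cite{AS} use $O(d)$ LMIs of small order. Size $O(\log d)$ is
classical for special functions such as $|x|^d$ \cite{BN1}. For approximation,
Ben-Tal and Nemirovski \cite{BN2} found LP representations of size
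$O(n\log(1/\epsilon))$ that come within $\epsilon$ of the Euclidean ball. Their
construction uses the symmetry of the ball.

This paper answers the question affirmatively on a cube of fixed dimension.
Let $Q=[-1,1]^n$, write $\epi f=\{(x,s):x\in Q,\ s\ge f(x)\}$, and let
$\|f\|_1$ be the sum of the absolute values of the coefficients of $f$.
Below, $c$ denotes an absolute constant and $C_n$ a constant depending only on
$n$. We always assume $d\ge2$ and $0<\epsilon\le1/2$.

\begin{theorem}\label{thm:main}
Let $f$ be a polynomial in $n$ variables, of degree at most $d$ and with at
most $t$ terms. Suppose $\|f\|_1\le1$ and $f$ is convex on $2Q$. Put
$r=C_n(\log(d/\epsilon))^{cn^2}$.
\begin{enumerate}
\item[(i)] There is a set $R$ with an LP representation of size $r$ such that
\[
\epi f\subseteq R\subseteq\epi(f-\epsilon).
\]
\item[(ii)] There is a set $R$ with an SOC representation of size $tr$ which
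satisfies the same inclusions, and such that $s\ge f(x)$ whenever
$(x,s)\in R$ and $\nabla^2f(x)\succeq\epsilon I$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:sets}
Let $g_1,\dots,g_m$ be polynomials of degree at most $d$, each with at most
$t$ terms, concave on $2Q$, and with $\|g_i\|_1\le1$. Let
$S=\{x\in Q:g_1(x)\ge0,\dots,g_m(x)\ge0\}$, and suppose that
\begin{equation}\label{eq:curv}
-\nabla^2g_i(x)+\nabla g_i(x)\nabla g_i(x)^T\succeq\epsilon I
\qquad\text{whenever } x\in S,\ g_i(x)=0.
\end{equation}
Then $S$ has an SOC representation of size
$C_n\,mt^2(\log(d/\epsilon))^{cn^2}$.
\end{theorem}

For concave $g_i$, condition \eqref{eq:curv} holds for some $\epsilon>0$
exactly when $\nabla^2g_i(x)$ is negative definite on $\nabla g_i(x)^\perp$
at these points. This is the positive curvature inequality of \cite{HN0}.
Since only $\log(1/\epsilon)$ enters the bound, such sets with integer data
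have SOC representations of size polynomial in their dense binary encoding,
for fixed $n$ (Corollary~\ref{cor:int}). By contrast, the moment hierarchy can
need order $\Omega(\epsilon^{-1/6})$ already for quartics
(Example~\ref{ex:moment}). We also extend Theorem~\ref{thm:main} to any number
of uncoupled blocks of bounded size, and part (i) to every convex body with
real analytic boundary.

The proof factors the slack function of the epigraph, following
\cite{Yan,GPT}. We examine the boundary through caps of geometrically
decreasing height, and give each cap a coordinate frame with a short binary
name. The slack function is written as a telescoping sum over the heights.
Each summand is controlled either by convexity or by the Hamming distance of
two names.

Several ingredients have earlier sources. Hierarchies of caps and ellipsoids
are used for membership queries in \cite{AFM}. The comparison of neighboring
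caps is a version of the engulfing property \cite{BNW,GH}. The control by
Hamming distance comes from the Karchmer--Wigderson game \cite{KW}, whose
connection with nonnegative rank is due to Hrube\v{s} \cite{Hru}.

Section~\ref{sec:ker} collects the rules for factorization.
Section~\ref{sec:lp} constructs the linear relaxation, and
Section~\ref{sec:curv} makes it exact under positive curvature.
Section~\ref{sec:sparse} treats sparse polynomials of large degree and
completes the proofs.

\section{Representations from factorizations}\label{sec:ker}

A \emph{kernel} is a real function $k(x,u)$ on a product $X\times Y$. A
\emph{block} is any map from $X$ to the positive semidefinite matrices of
order one, or of order two. No regularity is required. Blocks
$\Phi_1,\dots,\Phi_r$ \emph{generate} a function on $X$ if it equals
$\sum_j\operatorname{tr}(\Psi_j\Phi_j)$ for some constant matrices
$\Psi_j\succeq0$. They generate a kernel $k$ if they generate $k(\cdot,u)$
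for every $u$. The slack function of $f$ is the kernel
\[
T_f(x,u)=f(x)-f(u)-\nabla f(u)^T(x-u).
\]

\begin{lemma}\label{lem:lift}
Given a differentiable $f$ and $r$ blocks on $Q$, there is a set $R$ with
$\epi f\subseteq R\subseteq Q\times\R$ and the following properties. It has
an SOC representation of size $r+2n+1$, which is an LP representation if the
blocks are scalar. If the blocks generate $T_f(\cdot,u)+\theta$, then
$s\ge f(u)-\theta$ for all $(u,s)\in R$.
\end{lemma}

\begin{proof}
Consider linear functionals $\Lambda$ on the span of $1,x_1,\dots,x_n,f$ and
the entries of the blocks. Put
\[
R=\{(\Lambda(x),s):\ \Lambda(1)=1,\ \Lambda(x)\in Q,\ s\ge\Lambda(f),\
\Lambda(\Phi_j)\succeq0\text{ for all }j\}.
\]
Point evaluations give $\epi f\subseteq R$. If $\Lambda(x)=u$ and the blocks
generate $T_f(\cdot,u)+\theta$, applying $\Lambda$ gives
$\Lambda(f)-f(u)+\theta\ge0$.
\end{proof}

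From now on $H$ is a power of two, sufficiently large in terms of $n$, and
\[
\eta=2^{-H/32}.
\]
In particular, constants depending only on $n$ are less than $H$, and fixed
powers of $H$ are less than $\eta^{-1/2}$. The word \emph{few} means at most
$H^{O(n^2)}$, with an absolute implied constant. We write $k\ge_1k'$ if few
scalar blocks generate $k-k'$, and $k\ge_2k'$ if few blocks generate it.

Few such inequalities can be added. An inequality can be checked separately
on the parts of a partition of $X\times Y$ into few rectangles $X'\times Y'$,
since blocks can be extended by zero. If $k\ge_10$ and $k'\ge_j0$, then
$kk'\ge_j0$. A square $(g(x)-\tilde g(u))^2$ is generated by the single block
$\left(\begin{smallmatrix}1&g\\g&g^2\end{smallmatrix}\right)$.

We say that a kernel $k$ is \emph{bounded by $B$} if it is a sum of few terms
$\phi_j(x)\psi_j(u)$ with $|\phi_j|\le1$ and $\sum_j|\psi_j|\le B$. The blocks
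$1$ and $1\pm\phi_j$ then show that
\begin{equation}\label{eq:bdd}
B\pm k\ge_10.
\end{equation}
If also $\sigma$ and $\sigma'$ are both of the form $g(x)-\tilde g(u)$, then
\begin{equation}\label{eq:cross}
\tfrac B2(\sigma^2+\sigma'^2)\pm k\sigma\sigma'
=\tfrac14(B\pm k)(\sigma+\sigma')^2+\tfrac14(B\mp k)(\sigma-\sigma')^2\ge_20.
\end{equation}

A Boolean function of a bit string is \emph{easy} if it has a De Morgan
formula with few leaves. A real function is easy if its values are dyadic
rationals with few binary digits, and each digit is easy. By Beame, Cook and
Hoover \cite{BCH}, the product of $m$ integers of $m$ bits has bounded fan-in
circuits of depth $O(\log m)$, hence formulas of size $m^{O(1)}$. The same
is classical for their sum. Therefore a polynomial of degree $O(H)$ in
$O(n^2)$ numbers is easy, provided these numbers and its coefficients have few
binary digits. Its sign is easy as well.

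\begin{lemma}\label{lem:kw}
Suppose $x$ and $u$ determine bit strings $F$ and $F'$, respectively, of a
common length at most $H^2$. Let $\dist(F,F')$ be their Hamming distance.
\begin{enumerate}
\item[(a)] For every easy Boolean function $\Pi$,
\[
\dist(F,F')\ge_1|\Pi(F)-\Pi(F')|.
\]
\item[(b)] Let $\phi$ be an easy real function with
$|\phi(F)|,|\phi(F')|\le B$, and let $k$ be bounded by $1$. Then
\[
8B\dist(F,F')\pm k\cdot(\phi(F)-\phi(F'))\ge_10.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The indicator that a given bit differs is generated by two scalar blocks.
This settles the rectangles on which $\Pi(F)=\Pi(F')$. Suppose $\Pi(F)=1$ and
$\Pi(F')=0$; the opposite case is symmetric. Descend through the formula. At an
OR gate take the first child that is true for $F$, and at an AND gate take the
first child that is false for $F'$. The pairs reaching a given leaf form a
rectangle, on which the bit read by that leaf differs. There $\dist(F,F')-1$
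is the Hamming distance of the remaining bits.

(b) Choose a power of two $B'\in[B,2B)$. The possible binary digits of
$\phi+B'$ have total weight at most $8B$. Applying (a) to each digit proves the
claim for $k=1$. In general, multiply the two inequalities so obtained by
$(1+k)/2$ and $(1-k)/2$, and add.
\end{proof}

\section{General linear relaxation}\label{sec:lp}

In this section and the next, $p$ is a polynomial of degree at most $H$, with
coefficients in $2^{-H}\Z$, which is convex on $Q$ and satisfies $|p|\le1$
there. Put $T=T_p$. We use Markov's inequality: a univariate polynomial of
degree at most $H$ and of absolute value at most $1$ on $[-1,1]$ has derivative
of absolute value at most $H^2$ there. Thus
$|\partial^\alpha p|\le H^{2|\alpha|}$ on $Q$, and the coefficients of $p$
have few digits.

\begin{proposition}\label{prop:lp}
$T+\eta\ge_10$ on $Q\times Q$.
\end{proposition}

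The proof occupies this section. Its parameters are
\[
\Theta=H^{10},\qquad M=H^{50},\qquad\lambda=H^{54},\qquad\mu=H^{80},
\qquad h_i=H^3\lambda^{-i}.
\]
Let $L$ be the least integer with $h_L\le\eta^{10}$. Then $L\le H$ and
$h_L\ge\eta^{11}$.

\subsection{Caps}

Put $N=n+2$, and write vectors in $\R^N$ as $v=(v_0,\dots,v_{n+1})$. Define a
column and a row
\[
a(x)=(1,x,p(x))^T,\qquad
b(u)=\big(\nabla p(u)^Tu-p(u),\,-\nabla p(u)^T,\,1\big),
\]
so that $T(x,u)=b(u)a(x)$. Let $\K$ be the cone of all $v=v_0(1,z,s)$ with
$v_0>0$, $z\in Q$ and $s\ge p(z)$. For such a vector put $z(v)=z$. Note that
\begin{equation}\label{eq:bv}
b(u)v=v_0\big(s-p(z)+T(z,u)\big)\ge0\qquad(u\in Q).
\end{equation}

\begin{lemma}\label{lem:engulf}
Let $u,u'\in Q$, and let $v,w\in\K$ satisfy $v_0\ge1/2$ and $w_0\le1$. With
$\Gamma=2(1+H^2)^2$,
\[
b(u)w\le\Gamma\big(b(u')w+b(u')v+b(u)v\big).
\]
\end{lemma}

\begin{proof}
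Let $x,z,u\in Q$. By convexity, the polynomial
$\psi(\theta)=T(x+\theta(z-x),u)$ maps $[0,1]$ into $[0,m]$, where
$m=\max(\psi(0),\psi(1))$. Markov's inequality gives $|\psi'(0)|\le H^2m$.
Since $T(z,x)=\psi(1)-\psi(0)-\psi'(0)$, we get
\[
T(z,x)\le\Gamma_0\big(T(z,u)+T(x,u)\big),\qquad\Gamma_0=1+H^2.
\]
In particular $T(u,x)\le\Gamma_0T(x,u)$. By \eqref{eq:bv}, also
$b(x)w\le\Gamma_0(b(u)w+T(x,u))$. Use this twice, with $z=z(v)$:
\[
b(u)w\le\Gamma_0\big(b(z)w+T(u,z)\big)
\le\Gamma_0^2\big(b(u')w+T(z,u')+T(z,u)\big).
\]
Finally $T(z,u)\le2b(u)v$ and $T(z,u')\le2b(u')v$.
\end{proof}

For $x\in Q$ and $0\le i\le L$, define the \emph{cap}
\[
\mathcal C_i(x)=\{v\in\K:\ v_0\le1,\ b(x)v\le h_i\}.
\]
It is a bounded convex set with nonempty interior. It contains $a(x)$, its
closure contains $0$, and
\begin{equation}\label{eq:nest}
\mathcal C_{i+1}(x)\subseteq\mathcal C_i(x)\subseteq\lambda\,\mathcal C_{i+1}(x).
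\end{equation}

\subsection{Frames}

A \emph{frame} is an $N\times N$ matrix $F=\Delta U$, where $\Delta$ is
diagonal with entries in $\{2^j:j\in\Z\}$, and $U$ is an integer lower
triangular matrix with ones on the diagonal. Its \emph{color} is the pair
$(\Delta,\,U\bmod\mu)$.

We use the maximum norm for columns, the sum norm for rows, and the induced
operator norm for matrices. All three are written $\|\cdot\|$, while $|\cdot|$
is the Euclidean norm. Two invertible matrices $F,F'$ are
\emph{$\theta$-close} if $\|F^{-1}F'\|\le\theta$ and $\|F'^{-1}F\|\le\theta$.
The identity $F^{-1}F'=U^{-1}(\Delta^{-1}\Delta')U'$ gives two facts about
frames.
\begin{itemize}
\item If $F,F'$ are $2^j$-close, the entries of $F^{-1}F'$ lie in
$2^{-j}\Z\cap[-2^j,2^j]$. Thus $F^{-1}F'$ takes few values on
$H^{O(1)}$-close pairs.
\item If $F,F'$ have the same color and are $(\mu-2)$-close, then $F=F'$.
Indeed $F^{-1}F'$ is then an integer matrix congruent to $I$ modulo $\mu$.
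\end{itemize}

\begin{lemma}\label{lem:frame}
There is a power of two $\gamma>0$, depending only on $n$, and there are frames
$F_i(x)$, such that $F_i(x)^{-1}\mathcal C_i(x)$ lies in $[-1,1]^N$ and
contains an axis parallel cube of side $2\gamma$. The frame $F_0(x)$ can be
taken independent of $x$.
\end{lemma}

\begin{proof}
Let $\mathbb B$ be the Euclidean unit ball. By John's theorem, the closure of
the cap contains a translate of an ellipsoid $A\mathbb B$ and lies in the
concentric translate of $NA\mathbb B$. As it contains $0$, it lies in
$2NA\mathbb B$. We may take $A$ lower triangular with positive diagonal.

Choose $\Delta$ so that $\Delta^{-1}A$ has diagonal in $[1,2)$. Subtracting
integer multiples of earlier rows from later ones, we find $U$ such that all
entries of $U^{-1}\Delta^{-1}A$ lie in $[0,2)$. This matrix and its inverse
are bounded in terms of $n$. Hence a suitable power of two times $\Delta U$ is
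the required frame.

For $i=0$ take $\operatorname{diag}(1,\dots,1,2h_0)$. The tangent functions of
$p$ are at most $3H^2$ in absolute value on $Q$. So $|v_{n+1}|\le2h_0$ on the
cap, and the cap contains every $v$ with $1/2\le v_0\le1$, with $|v_j|\le1/2$
for $1\le j\le n$, and with $h_0/4\le v_{n+1}\le h_0/2$.
\end{proof}

Choose $N$ independent points of $\gamma\Z^N$ in $F_i(x)^{-1}\mathcal C_i(x)$
as the columns of a matrix $Z_i(x)$. Put $W_i(x)=F_i(x)Z_i(x)$, so the columns
of $W_i(x)$ lie in $\mathcal C_i(x)$. The matrix $Z_i(x)$ ranges over a finite
set depending only on $n$. Hence there is $c_0=c_0(n)$ such that, for any
matrix or row $Y$,
\begin{equation}\label{eq:columns}
\|YF_i(x)\|\le c_0\max\{\|Yw\|:\ w\text{ is a column of }W_i(x)\}.
\end{equation}
By \eqref{eq:nest}, the frames $F_i(x)$ and $F_j(x)$ are
$c_0\lambda^{|i-j|}$-close.

For a color $\kappa$, let $F_i^\kappa(u)$ be the frame of color $\kappa$ that
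is $\Theta$-close to $F_i(u)$, if one exists. It is unique because
$\Theta^2\le\mu-2$. By \eqref{eq:columns},
\begin{equation}\label{eq:brow}
\|b(u)F_i^\kappa(u)\|\le H^{11}h_i.
\end{equation}

All these frames are $2^H$-close to $I$. So few colors occur, and we can
identify each frame with the string of fixed point binary digits of its
entries. The strings have a common length at most $H^2$.

\subsection{The telescoping sum}

Given $(x,u)\in Q\times Q$ and a level $i$, let $F=F_i(x)$, let $\kappa$ be its
color, and let $F'=F_i^\kappa(u)$. Define
\[
V_i(x,u)=\begin{cases}
b(u)F'F^{-1}a(x)+Mh_i\dist(F,F')&\text{if $F'$ exists},\\
h_i&\text{otherwise}.
\end{cases}
\]
Then $V_0=T$. Fixing $\kappa$, and whether $F'$ exists, gives few rectangles.
On each of them $F'$ depends only on $u$, and $V_i$ is bounded by $H^{53}h_i$,
by \eqref{eq:brow}.

\begin{lemma}\label{lem:step}
$V_i\ge_1V_{i+1}$ for $0\le i<L$.
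\end{lemma}

\begin{proof}
Put $h=h_{i+1}$, and keep the notation $F,\kappa,F'$. Let $\kappa^+$ be the
color of $F_{i+1}(x)$. Write $F_{i+1}(x)=FG$ and $F''=F_{i+1}^{\kappa^+}(u)$.
We first partition $Q\times Q$ into few rectangles.

\smallskip\noindent
\emph{The data of $x$.}
The image of $(1-H^{-66})a(x)+H^{-66}\mathcal C_{i+1}(x)$ under $F^{-1}$
contains a cube of side $H^{-121}$. Choose a point $\xi\in H^{-121}\Z^N$ in it,
and put $v=F\xi$ and $z=z(v)$. Then
\begin{equation}\label{eq:witness}
v\in\mathcal C_{i+1}(x),\qquad v_0\ge1/2,\qquad
\|F^{-1}a(x)-\xi\|\le2H^{-66}.
\end{equation}
By \eqref{eq:bv}, $b(z)v\le b(x)v\le h$. So Lemma~\ref{lem:engulf} gives, for
all $w\in\K$ with $w_0\le1$,
\begin{equation}\label{eq:xside}
b(z)w\le\Gamma(b(x)w+2h),\qquad b(x)w\le\Gamma(b(z)w+2h).
\end{equation}
In particular $\|b(z)F\|\le3c_0\Gamma h_i$. Round $b(z)F$ to a row
$\beta\in hH^{-11}\Z^N$. The data
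\[
\kappa,\quad\kappa^+,\quad G,\quad Z_{i+1}(x),\quad\xi,\quad\beta
\]
take few values, and we fix them. Let $\Pi_1(E)$ be the following statement
about a matrix $E$:
\begin{quote}
$E\xi$ and the columns of $EGZ_{i+1}(x)$ lie in $\K$; \
$\|b(z(E\xi))E-\beta\|\le h/(2\Theta)$; \ and $EG$ is a frame of color
$\kappa^+$.
\end{quote}
After denominators are cleared, this involves only signs and digits of
boundedly many polynomials of degree $O(H)$ in the entries of $E$. Hence
$\Pi_1$ is easy. It is true for $E=F$.

\smallskip\noindent
\emph{The data of $u$.}
Fix whether $F'$ exists and whether $F''$ exists. If $F'$ does not, then
$V_i=h_i\ge H^{53}h$, and we are done by \eqref{eq:bdd}. Otherwise fix also
whether $F''=F'G$, and fix the matrix $Z'=F'^{-1}W_{i+1}(u)$, which takes few
values. Let $\Pi_2(E)$ state that the columns of $EZ'$ lie in $\K$. This is
easy, and true for $E=F'$.

Finally, split the $x$ side by the value of $\Pi_2(F)$ and the $u$ side by the
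value of $\Pi_1(F')$. There are three kinds of rectangles.

\smallskip\noindent
\emph{Case 1: $\Pi_1(F')$ or $\Pi_2(F)$ is false.}
Lemma~\ref{lem:kw}(a) gives $Mh_i\dist(F,F')\ge_1Mh_i$. The rest of
$V_i-V_{i+1}$ is bounded by $H^{11}h_i+H^{53}h\le Mh_i$, so \eqref{eq:bdd}
applies.

\smallskip\noindent
\emph{Case 2: both are true, and $F''=F'G$.}
Since $F'G(FG)^{-1}=F'F^{-1}$,
\[
V_i-V_{i+1}=Mh\big(\lambda\dist(F,F')-\dist(FG,F'G)\big).
\]
There are at most $H^2\le\lambda$ bits of $EG$, and each is an easy function of
$E$. Apply Lemma~\ref{lem:kw}(a) to each of them.

\smallskip\noindent
\emph{Case 3: both are true, and $F''$ does not exist or differs from $F'G$.}
Put $A=F'F^{-1}$. This map preserves the zeroth coordinate, because $F$ and
$F'$ have the same diagonal. It sends $v$ and the columns of $W_{i+1}(x)$ into
$\K$, and $A^{-1}$ sends the columns of $W_{i+1}(u)$ into $\K$. Define
$\omega\ge1$ by
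\[
(\omega-1)h=b(u)Av=b(u)F'\xi.
\]
It depends only on $u$. We show that it is large.

Put $z'=z(Av)$. As $\Pi_1$ holds for both frames,
$\|b(z')F'-b(z)F\|\le h/\Theta$. Therefore
\begin{equation}\label{eq:transfer}
|b(z')Aw-b(z)w|\le h\qquad\text{whenever }\|F^{-1}w\|\le\Theta.
\end{equation}
In particular $b(z')Av\le2h$. Lemma~\ref{lem:engulf}, with $Av$ in place of
$v$, gives for all $w\in\K$ with $w_0\le1$
\begin{equation}\label{eq:uside}
b(u)w\le\Gamma(b(z')w+2\omega h),\qquad b(z')w\le\Gamma(b(u)w+2\omega h).
\end{equation}
Let $w$ be a column of $W_{i+1}(x)$. Then \eqref{eq:xside},
\eqref{eq:transfer} and \eqref{eq:uside} give in turn
\[
b(z)w\le3\Gamma h,\qquad b(z')Aw\le4\Gamma h,\qquad
b(u)Aw\le7\Gamma^2\omega h.
\]
Let $w'$ be a column of $W_{i+1}(u)$. Then
$\|F^{-1}A^{-1}w'\|=\|F'^{-1}w'\|\le\Theta$, and the same inequalities in
reverse order give
\[
b(z')w'\le3\Gamma\omega h,\qquad b(z)A^{-1}w'\le4\Gamma\omega h,\qquad
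b(x)A^{-1}w'\le7\Gamma^2\omega h.
\]
Thus $Aw\in7\Gamma^2\omega\,\mathcal C_{i+1}(u)$ and
$A^{-1}w'\in7\Gamma^2\omega\,\mathcal C_{i+1}(x)$. By \eqref{eq:columns}, the
matrices $AF_{i+1}(x)=F'G$ and $F_{i+1}(u)$ are $H^9\omega$-close.

Recall that $F'G$ is a frame of color $\kappa^+$. If $F''$ does not exist, it
follows that $H^9\omega>\Theta$. So $\omega>H$, while $V_{i+1}=h$. If $F''$
exists, then $F''$ and $F'G$ are distinct $H^{19}\omega$-close frames of the
same color. So $\omega\ge H^{60}$, while $V_{i+1}$ is bounded by $H^{53}h$.
Now write
\[
V_i-V_{i+1}=Mh_i\dist(F,F')+(\omega-1)h
+b(u)F'\big(F^{-1}a(x)-\xi\big)-V_{i+1}.
\]
The third term is bounded by $h$, by \eqref{eq:brow} and \eqref{eq:witness}.
In both situations \eqref{eq:bdd} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lp}]
Adding the inequalities of Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:tele}
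T\ge_1V_L.
\end{equation}
Since $H^{53}h_L\le\eta$, \eqref{eq:bdd} gives $V_L+\eta\ge_10$.
\end{proof}

\section{Positive curvature condition}\label{sec:curv}

Where the Hessian is not too small, $p$ is almost quadratic on the caps of the
last level. This lets us remove the error term, with a margin that will be
used in Section~\ref{sec:sparse}.

\begin{proposition}\label{prop:soc}
Let $Y=\{u\in\frac12Q:\nabla^2p(u)\succeq\eta I\}$. Then
\[
T\ge_2\eta^{13}|x-u|^2\qquad\text{on }Q\times Y.
\]
\end{proposition}

\begin{proof}
Put $h=h_L\in[\eta^{11},\eta^{10}]$. By \eqref{eq:tele}, it suffices to prove
the inequality with $V_L$ in place of $T$. Fix the color $\kappa$ of
$F=F_L(x)$. Where $F'=F_L^\kappa(u)$ does not exist, $V_L=h$ and
\eqref{eq:bdd} applies. So assume that $F'$ exists. In this proof $C$ denotes
constants depending only on $n$.

\smallskip\noindent
\emph{Local coordinates.}
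Let $\Delta_0\ge1$ be the zeroth diagonal entry of $F$. For a frame $E$ of
color $\kappa$, define affine maps $z_E,l_E$ and a polynomial $\rho_E$ on
$\R^n$ by
\[
E(\Delta_0^{-1},w,0)^T=(1,z_E(w),l_E(w))^T,\qquad\rho_E=p\circ z_E-l_E.
\]
Their coefficients are easy functions of $E$. Write $x=z_F(w)$ and
$u=z_{F'}(w')$, so that $\|w\|\le1$ and $\|w'\|\le\Theta$. Put
$\sigma=w-w'$ and $x'=z_{F'}(w)$. Then $x'-u=J\sigma$, where $J$ is the linear
part of $z_{F'}$.

The map $F'F^{-1}$ fixes the last unit vector $e_{n+1}$. Hence
$F'F^{-1}a(x)=a(x')+(\rho_F-\rho_{F'})(w)\,e_{n+1}$, and
$V_L-\eta^{13}|x-u|^2=k_1+k_2$, where
\begin{align*}
k_1&=T(x',u)-\eta^{13}|x'-u|^2,\\
k_2&=Mh\dist(F,F')+(\rho_F-\rho_{F'})(w)
-\eta^{13}(x+x'-2u)^T(z_F-z_{F'})(w).
\end{align*}
Here $T(x',u)$ is defined by its polynomial formula even if $x'\notin Q$.

\smallskip\noindent
\emph{The Hessian in these coordinates.}
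The ellipsoid $\mathcal E=\{y:y^T\nabla^2p(u)y\le h\}$ lies in the ball of
radius $\eta^{9/2}$. So $u+2\mathcal E\subseteq Q$. For $y\in2\mathcal E$, the
bounds on the derivatives of $p$ give
\[
\tfrac13\,y^T\nabla^2p(u)y\le T(u+y,u)\le y^T\nabla^2p(u)y.
\]
Thus the convex set $\{y:u+y\in Q,\ T(u+y,u)\le h\}$ lies between $\mathcal E$
and $2\mathcal E$. By \eqref{eq:bv} and convexity, the linear map
$v\mapsto(v_1,\dots,v_n)-v_0u$ sends $\mathcal C_L(u)$ into this set.

For $1\le j\le n$, that map sends $F'e_j$ to $Je_j$. Since
$\|W_L(u)^{-1}F'\|\le C\Theta$, we get $Je_j\in C\Theta\mathcal E$. Conversely,
for $y\in\mathcal E$,
\[
\|J^{-1}y\|\le\|F'^{-1}(a(u+y)-a(u))\|\le2\Theta.
\]
Therefore $\|J\|\le C\Theta\eta^{9/2}$, and the matrix
$P=J^T\nabla^2p(u)J/(2h)$ satisfies
\[
H^{-21}I\preceq P\preceq H^{21}I.
\]
Taylor expansion at $u$ now gives
\begin{equation}\label{eq:taylor}
T(x',u)=h\Big(\sigma^TP\sigma+\sum_{j,l}e_{jl}\sigma_j\sigma_l\Big).
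\end{equation}
Each $e_{jl}$ is a polynomial in $w$ of degree at most $H$, with coefficients
depending on $u$. Each remainder term contains at least three factors from
$J\sigma$, so $\|e_{jl}\|_1\le H^{O(1)}\eta^{27/2}/h\le\eta^2$.

\smallskip\noindent
\emph{The kernel $k_1$.}
Write $P-\frac12H^{-21}I=\sum_{j=1}^nm_jm_j^T$, and round each $m_j$ to a vector
$\tilde m_j\in H^{-40}\Z^n$. Since $|m_j|\le H^{11}$, few vectors $\tilde m_j$
occur, and
\[
k_1/h=\sum_j(\tilde m_j^T\sigma)^2+\tfrac12H^{-21}|\sigma|^2
+\sum_{j,l}\tilde e_{jl}\sigma_j\sigma_l
\]
with kernels $\tilde e_{jl}$ bounded by $H^{-28}$. Each possible $\tilde m_j$
requires one block. By \eqref{eq:cross}, the middle term absorbs the last sum.
Hence $k_1\ge_20$.

\smallskip\noindent
\emph{The kernel $k_2$.}
Let $\Pi(E)$ be the easy statement that, in absolute value, the coefficients of
$z_E$ are at most $1$, those of $\rho_E$ in degrees up to two are at most
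$H^{42}h$, and the other coefficients of $\rho_E$ are at most $\eta h$. This is
true for $F'$, by \eqref{eq:brow}, \eqref{eq:taylor} and the identities
\[
z_{F'}(w)=u+J\sigma,\qquad
\rho_{F'}(w)=T(x',u)-b(u)F'(\Delta_0^{-1},w,0)^T.
\]
On the rectangle where $\Pi(F)$ is true, apply Lemma~\ref{lem:kw}(b) to every
coefficient of $\rho_E$ and $z_E$. This uses at most $H^{43}h\dist(F,F')$ in
total, so $k_2\ge_10$, and we are done there.

On the rectangle where $\Pi(F)$ is false, Lemma~\ref{lem:kw}(a) gives
$\dist(F,F')\ge_11$. Then the definition of $V_L$ and \eqref{eq:bdd} give
directly $V_L\ge_1(M-H^{11})h\ge_1\eta^{13}|x-u|^2$.
\end{proof}

\section{Sparse SDP representation}\label{sec:sparse}

We cut $Q$ into boxes, on each of which a polynomial of large degree is very
close to one of degree $H$. For exactness the remainder cannot be discarded.
We control it by an arithmetic circuit.

\begin{lemma}\label{lem:circuit}
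Suppose $g$ is computed from constants and coordinates by a circuit of depth
$D$ with $m$ binary additions and multiplications. Suppose every input and
gate has absolute value at most $B$ on $Q$, where $B\ge1$. Then $O(m+n)$ blocks
generate the kernels $(4B^2)^D|x-u|^2\pm T_g$ on $Q\times Q$.
\end{lemma}

\begin{proof}
Put $\delta g=g(x)-g(u)$. Call $g$ \emph{$A$-tame} if the blocks chosen so far
generate $A|x-u|^2-(\delta g)^2$ and $A|x-u|^2\pm T_g$. With $n$ blocks,
constants and coordinates are $1$-tame. Let $g,\tilde g$ be $A$-tame gates. We
have
\begin{gather*}
T_{g+\tilde g}=T_g+T_{\tilde g},\qquad
\delta(g+\tilde g)=\delta g+\delta\tilde g,\\
T_{g\tilde g}=g(u)T_{\tilde g}+\tilde g(u)T_g+\delta g\,\delta\tilde g,\qquad
\delta(g\tilde g)=g(x)\delta\tilde g+\tilde g(u)\delta g.
\end{gather*}
By \eqref{eq:bdd} and \eqref{eq:cross}, $O(1)$ further blocks generate the
kernels
\[
\tfrac12\Sigma\pm\delta g\,\delta\tilde g,\qquad
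2\Sigma-(\delta(g+\tilde g))^2,\qquad
2B^2\Sigma-(\delta(g\tilde g))^2,
\]
where $\Sigma=(\delta g)^2+(\delta\tilde g)^2$. So $g+\tilde g$ and $g\tilde g$
are $4B^2A$-tame, and the lemma follows by induction.
\end{proof}

For a power series $f=\sum f_\alpha x^\alpha$, put
$\|f\|_*=\sum|f_\alpha|2^{|\alpha|}$. This norm is submultiplicative.

\begin{lemma}\label{lem:box}
Let $f$ be convex on $Q$, with $\|f\|_*\le1/2$.
\begin{enumerate}
\item[(a)] Some set between $\epi f$ and $\epi(f-3\eta)$ has an LP
representation of size $H^{O(n^2)}$.
\item[(b)] Suppose also that $f=f_0(\ell_1,\dots,\ell_n)$, where $f_0$ has
degree at most $d$, at most $t$ terms and $\|f_0\|_1\le1$, and the $\ell_j$ are
affine with $\|\ell_j\|_*\le1+1/d$. Suppose $H/\log d$ is sufficiently large in
terms of $n$. Then some set $R$ between $\epi f$ and $\epi(f-3\eta)$ has an SOC
representation of size $tH^{O(n^2)}$, and satisfies $s\ge f(x)$ whenever
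$(x,s)\in R$, $x\in\frac12Q$ and $\nabla^2f(x)\succeq\eta I$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\pi$ denote truncation to degrees less than $H$. Round the coefficients of
$\pi f$ to $2^{-H}\Z$, and write the result as $f-e$. On $Q$, the remainder $e$
and its Hessian have norm at most $2H^{n+2}2^{-H}\le\eta^{14}$. Hence
\[
p=f-e+\eta^{14}|x|^2
\]
satisfies $\nabla^2p\succeq\nabla^2f$ and $|p-f|\le\eta$ on $Q$. It meets the
assumptions of Section~\ref{sec:lp}.

(a) Proposition~\ref{prop:lp} and Lemma~\ref{lem:lift} give a set between
$\epi p$ and $\epi(p-\eta)$. Translate it down by $\eta$.

(b) Put $g^\flat=2^H(g-\pi g)$, so that $\|g^\flat\|_1\le\|g\|_*$. Then
$\ell_j^\flat=0$, and
\begin{equation}\label{eq:flat}
(g\tilde g)^\flat=(\pi g\cdot\pi\tilde g)^\flat+\pi g\cdot\tilde g^\flat
+g^\flat\cdot\tilde g.
\end{equation}
Compute each of the $t$ monomials in the $\ell_j$ by repeated squaring, with
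$O(n\log d)$ multiplications. Every intermediate monomial $g$ has
$\|g\|_*\le(1+1/d)^d<3$. Compute $g^\flat$ along with $g$ by \eqref{eq:flat}.

The polynomials $\pi g$ and $(\pi g\cdot\pi\tilde g)^\flat$ have degree less
than $2H$ and $\|\cdot\|_1\le9$. We compute them directly from the coordinates,
with size $H^{O(n)}$ and depth $O(n\log H)$. The same applies to $2^HH^{-n}$
times the rounding error. Summing along balanced trees, and using
$t\le(d+1)^n$, we obtain a circuit for $2^HH^{-n}e$. It has size $tH^{O(n)}$
and depth $O(n\log(dH))$, and its gates are bounded by an absolute constant.

By the assumption on $H$, we have $2^{-H}(dH)^{O(n)}\le\eta^{14}$. So by
Lemma~\ref{lem:circuit}, $tH^{O(n)}$ blocks generate the second summand in
\[
T_f=\big(T_p-2\eta^{14}|x-u|^2\big)+\big(T_e+\eta^{14}|x-u|^2\big).
\]
Few blocks generate the first summand plus $2\eta$, by
Proposition~\ref{prop:lp} and \eqref{eq:bdd}. For $u\in\frac12Q$ with
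$\nabla^2f(u)\succeq\eta I$, few blocks generate the first summand itself, by
Proposition~\ref{prop:soc}. Apply Lemma~\ref{lem:lift} to all these blocks
together.
\end{proof}

We need one standard operation \cite{BN1,HN2}. Suppose finitely many nonempty
bounded sets are given by representations that include explicit bounds on the
coordinates. Homogenize each representation with a weight $\theta_j\ge0$,
require $\sum\theta_j=1$, and add the resulting points. This represents the
convex hull of the union, at the cost of one more inequality per set.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Choose a power of two $H$, at most a constant depending on $n$ times
$\log(d/\epsilon)$, so that Lemma~\ref{lem:box} applies and
$\eta\le\epsilon^3/(300d^6)$.

Cut $[-1,1]$ at the points $\pm(1-(2/3)^j)$ for $j=0,1,\dots$, ending with the
first $j$ such that $(2/3)^j\le2/(3d)$. This gives $O(\log d)$ intervals. The
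midpoint $\bar x$ and half length $\rho$ of each satisfy
\[
|\bar x|+4\rho\le1+1/d,\qquad\rho\ge1/(9d).
\]
For each product $X$ of these intervals, substitute $x_j=\bar x_j+2\rho_jw_j$.
This maps $\frac12Q$ onto $X$, and $Q$ into $2Q$. Lemma~\ref{lem:box} applies
to $f/6$ as a function of $w$.

Return to the original coordinates and scale, and add the constraints $x\in X$
and $-2\le s\le1$. We obtain a bounded set $R_X\subseteq\epi(f-18\eta)$ that
contains the graph of $f$ over $X$. Put
\[
R=\operatorname{conv}\Big(\bigcup_XR_X\Big)+\{0\}\times[0,\infty).
\]
By convexity, $\epi f\subseteq R\subseteq\epi(f-\epsilon)$. The size of $R$ is
as stated in (i) if we use Lemma~\ref{lem:box}(a), and as stated in (ii) if we
use Lemma~\ref{lem:box}(b).

For the last claim of (ii), let $u\in Q$ satisfy
$\nabla^2f(u)\succeq\epsilon I$. It suffices to show that each $(x,s)\in R_X$
lies on or above the tangent plane at $u$. Since $\|f\|_1\le1$, the Hessian of
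$f$ is $d^3$-Lipschitz on $Q$ in the spectral norm.

If $|x-u|\le\epsilon/(2d^3)$, then $\nabla^2f(x)\succeq\frac\epsilon2I$. The
Hessian of $f/6$ in $w$ is then at least $\epsilon/(243d^2)\ge\eta$, so
$s\ge f(x)$. Otherwise, convexity along the segment from $u$ to $x$ gives
\[
T_f(x,u)\ge\frac\epsilon4\Big(\frac\epsilon{2d^3}\Big)^2\ge18\eta\ge f(x)-s.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sets}]
We may assume $S\ne\emptyset$. On $2Q$, concavity gives
$g_i(x)\le2g_i(x/2)-g_i(0)\le3$. So the polynomial $f_i=(g_i^2-8g_i)/16$
satisfies
\[
\nabla^2f_i=\tfrac18\big((4-g_i)(-\nabla^2g_i)+\nabla g_i\nabla g_i^T\big)
\succeq\tfrac18\big(-\nabla^2g_i+\nabla g_i\nabla g_i^T\big)\succeq0
\]
there. It has degree at most $2d$, at most $2t^2$ terms, and $\|f_i\|_1\le1$.
On $Q$, the inequality $f_i\le0$ is equivalent to $g_i\ge0$.

Let $R_i$ be given by Theorem~\ref{thm:main}(ii) for $f_i$ and $\epsilon/16$.
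The convex set
\[
S'=\{x:(x,0)\in R_i\text{ for all }i\}
\]
has a representation of the stated size, and $S\subseteq S'\subseteq Q$.

Suppose $S'\ne S$. Take a segment from a point of $S$ to a point of
$S'\setminus S$, and let $u$ be its last point in $S$. A point $x$ just beyond
$u$ has $g_i(x)<0$ for some $i$ with $g_i(u)=0$. By \eqref{eq:curv} and
continuity, $\nabla^2f_i(x)\succeq\frac\epsilon{16}I$. Then $(x,0)\in R_i$
forces $f_i(x)\le0$, a contradiction.
\end{proof}

We record three consequences. The first concerns the uncoupled structure
studied in \cite{HN0}.

\begin{corollary}
In Theorem~\ref{thm:main}, suppose $f=\sum_jf_j(x_{I_j})$, where the sets $I_j$
partition $\{1,\dots,n\}$ and $|I_j|\le k$. Then both conclusions hold with
$r=C_k\,n(\log(nd/\epsilon))^{ck^2}$.
\end{corollary}

\begin{proof}
Assign the constant term to one block. Then each $f_j$ is convex on its
doubled cube, $\|f_j\|_1\le1$, and $\nabla^2f$ is block diagonal. Apply the
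theorem to each $f_j$ with $\epsilon/n$, and add the epigraph variables.
\end{proof}

\begin{corollary}\label{cor:int}
Fix $n$. Let $g_1,\dots,g_m$ be concave on $2Q$, of degree at most $d$, with
integer coefficients of at most $\tau$ bits. Let
$S=\{x\in Q:g_i(x)\ge0\text{ for all }i\}$. Suppose $\nabla^2g_i(x)$ is
negative definite on $\nabla g_i(x)^\perp$ whenever $x\in S$ and $g_i(x)=0$.
Then $S$ has an SOC representation of size polynomial in $m$, $d$ and $\tau$.
\end{corollary}

\begin{proof}
We use the following consequence of \cite[Theorem 1]{JPT}. In a fixed number
of variables, let a compact set be defined by $m'$ polynomial equations and
weak inequalities, and minimize a further polynomial over it. Suppose all
degrees are at most $d'$ and all coefficients are integers of at most $\tau'$
bits. If the minimum is positive, it is at least $2^{-q(m',d',\tau')}$ for a
fixed polynomial $q$.

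Apply this to $-v^T\nabla^2g_i(x)v+(\nabla g_i(x)^Tv)^2$ on the set where
$x\in S$, $g_i(x)=0$ and $|v|^2=1$. After dividing $g_i$ by $\|g_i\|_1$, we get
\eqref{eq:curv} with $\log(1/\epsilon)$ polynomial in $m,d,\tau$. Now use
Theorem~\ref{thm:sets} with $t\le(d+1)^n$.
\end{proof}

\begin{corollary}
Let $K\subset\R^{n+1}$ be a convex body whose boundary is a real analytic
submanifold. There is a constant $C_K$ such that, for every $\epsilon$, some
set containing $K$ and lying within distance $\epsilon$ of $K$ has an LP
representation of size $C_K(\log(2/\epsilon))^{cn^2}$.
\end{corollary}

\begin{proof}
Each boundary point is the origin of affine coordinates in which
\[
K\cap[-1,1]^{n+1}=\{(x,s):x\in Q,\ f(x)\le s\le1\},
\]
with $f$ convex and $\|f\|_*\le1/2$. Finitely many such pieces cover
$\partial K$. Approximate each by Lemma~\ref{lem:box}(a), keeping the
constraint $s\le1$, and take the convex hull of the union.
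\end{proof}

The following examples show that logarithmic growth cannot be avoided, and
that the moment hierarchy does not achieve it.

\begin{example}
For $f(x)=x^2$, a polyhedron between $\epi f$ and $\epi(f-\epsilon)$ has at
least $\epsilon^{-1/2}$ edges. A polyhedron with $r$ facets has at most $2^r$
faces. So Theorem~\ref{thm:main}(i) requires size at least
$\frac12\log_2(1/\epsilon)$.

For $f(x)=(x^2+x^d)/2$ with $d$ even, the set $R$ in
Theorem~\ref{thm:main}(ii) is $\epi f$. An SOC representation of size $r$
needs only $O(r)$ auxiliary variables. Eliminating $O(r)$ existential
variables from quadratic conditions gives polynomials of degree $2^{O(r)}$
\cite[Theorem 14.16]{BPR}. One of them is a nonzero multiple of $s-f(x)$.
Hence $r=\Omega(\log d)$.
\end{example}

\begin{example}\label{ex:moment}
Fix a convex quartic form $q$ that is not a sum of squares \cite{Ble}, and put
$f=q+\epsilon|x|^2$. By Theorem~\ref{thm:main}(ii), after scaling, $\epi f$ has
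an exact SOC representation of size $(\log(1/\epsilon))^{O(1)}$ as
$\epsilon\to0$.

The moment--sum of squares hierarchy certifies $f\ge0$ on $Q$ at order $k$ by
an identity $f=\sigma_0+\sum_j\sigma_j(1-x_j^2)$, with sums of squares
$\sigma_j$ of degree at most $2k$. Such an identity gives $f=|G|^2$, where the
entries of the vector $G$ are polynomials of degree at most $k$, times $1$ or
$\sqrt{1-x_j^2}$. By Bernstein's inequality, the third derivatives of $G$ have
norm $O(k^3)$ on $\frac14Q$. Also $G(0)=0$, and the linear part of $G$ has
norm $\sqrt\epsilon$.

Let $G_2$ be the quadratic part of $G$, and put $\rho=\epsilon^{1/4}k^{-3/2}$.
For $|x|\le1$ and small $\epsilon$,
\[
q(x)+\epsilon\rho^{-2}|x|^2=|\rho^{-2}G(\rho x)|^2
=\big|G_2(x)+O(\epsilon^{1/4}k^{3/2})\big|^2.
\]
If $\epsilon k^6\to0$ along some sequence, then $q$ is a limit of sums of
squares of quadratic forms. These form a closed cone, so this is impossible.
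Hence $k=\Omega(\epsilon^{-1/6})$.
\end{example}

\section{Concluding remarks}

On a cube of fixed dimension, a convex polynomial constraint has a linear
relaxation whose size is polynomial in the number of digits of accuracy and
in the logarithm of the degree. Under positive curvature it has an exact SOC
representation with the same kind of dependence on the degree and the
curvature bound. Neither result assumes that the Hessian is a sum of squares.

These are bounds on size. We have not analyzed the time needed to construct
the representations. The exponent $cn^2$ is large and makes no use of special
structure, so the explicit lifts of \cite{HN0} remain preferable for
sos-concave polynomials of small degree.

We have not proved exactness where the Hessian degenerates; there
Theorem~\ref{thm:main} gives only an approximation. It would be interesting to
know whether larger LMIs allow every convex polynomial with a bounded number
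of terms to have an exact lift of size polylogarithmic in its degree.

\begin{thebibliography}{99}

\bibitem{AFM} S.~Arya, G.~D. da Fonseca and D.~M. Mount.
Optimal approximate polytope membership. In \emph{Proc. SODA}, 2017.

\bibitem{AS} G.~Averkov and C.~Scheiderer.
Convex hulls of monomial curves, and a sparse positivstellensatz.
arXiv:2303.03826.

\bibitem{BPR} S.~Basu, R.~Pollack and M.-F. Roy.
\emph{Algorithms in Real Algebraic Geometry}, 2nd ed. Springer, 2006.

\bibitem{BCH} P.~Beame, S.~Cook and H.~J. Hoover.
Log depth circuits for division and related problems.
\emph{SIAM J. Comput.} 15, 1986.

\bibitem{BN1} A.~Ben-Tal and A.~Nemirovski.
\emph{Lectures on Modern Convex Optimization}. SIAM, 2001.

\bibitem{BN2} A.~Ben-Tal and A.~Nemirovski.
On polyhedral approximations of the second-order cone.
\emph{Math. Oper. Res.} 26, 2001.

\bibitem{Ble} G.~Blekherman.
Convex forms that are not sums of squares. arXiv:0910.0656.

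\bibitem{BNW} J.~Bruna, A.~Nagel and S.~Wainger.
Convex hypersurfaces and Fourier transforms. \emph{Ann. of Math.} 127, 1988.

\bibitem{GPT} J.~Gouveia, P.~A. Parrilo and R.~R. Thomas.
Lifts of convex sets and cone factorizations.
\emph{Math. Oper. Res.} 38, 2013.

\bibitem{GH} C.~E. Guti\'errez and Q.~Huang.
Geometric properties of the sections of solutions to the Monge--Amp\`ere
equation. \emph{Trans. Amer. Math. Soc.} 352, 2000.

\bibitem{HN0} J.~W. Helton and J.~Nie.
Structured semidefinite representation of some convex sets. arXiv:0802.1766.

\bibitem{HN1} J.~W. Helton and J.~Nie.
Semidefinite representation of convex sets. \emph{Math. Program.} 122, 2010.

\bibitem{HN2} J.~W. Helton and J.~Nie.
Sufficient and necessary conditions for semidefinite representability of
convex hulls and sets. \emph{SIAM J. Optim.} 20, 2009.

\bibitem{Hru} P.~Hrube\v{s}.
On the nonnegative rank of distance matrices.
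\emph{Inform. Process. Lett.} 112, 2012.

\bibitem{JPT} G.~Jeronimo, D.~Perrucci and E.~Tsigaridas.
On the minimum of a polynomial function on a basic closed semialgebraic set
and applications. \emph{SIAM J. Optim.} 23, 2013.

\bibitem{KW} M.~Karchmer and A.~Wigderson.
Monotone circuits for connectivity require super-logarithmic depth.
\emph{SIAM J. Discrete Math.} 3, 1990.

\bibitem{Las} J.~B. Lasserre.
Convex sets with semidefinite representation. \emph{Math. Program.} 120, 2009.

\bibitem{Sch1} C.~Scheiderer.
Spectrahedral shadows. \emph{SIAM J. Appl. Algebra Geom.} 2, 2018.

\bibitem{Sch2} C.~Scheiderer.
Smooth hyperbolicity cones are second-order cone representable.
arXiv:2509.17121.

\bibitem{Yan} M.~Yannakakis.
Expressing combinatorial optimization problems by linear programs.
\emph{J. Comput. System Sci.} 43, 1991.

\end{thebibliography}

\end{document}
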